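# A Curvature Dichotomy for Compositional Sensitivity of Tame Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangential design problems (TDPs) are first-order models of the blocks of a monotone co-design problem. Bonomi et al. asked which conditions on the individual blocks ensure that composing their TDPs gives the TDP of the system. We give necessary and sufficient conditions for every library of tame (for example, semialgebraic), parameter-free blocks that contains the linear ones. Only the sign of the curvature at smooth points of the blocks' fronts matters. Sensitivity commutes with composition in every network and at every operating point if and only if no front bends convexly. It commutes wherever a linear error bound holds if and only if the library does not contain both a convex and a concave bend. The error bound holds for all but finitely many values of a uniform tolerance on the blocks. If both bends occur, the failure is universal: every closed semialgebraic upper cone with Pareto-minimal vertex is the TDP of a system that satisfies the error bound, but whose composed TDP predicts no trade-off at all.

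**Index Terms.** Co-design, sensitivity analysis, tangent cones, chain rule, o-minimal geometry, dichotomy theorem.

## I. Introduction

Monotone co-design builds a system from design problems (DPs), which relate the functionalities of a component to the resources it needs [2], [3]. Bonomi et al. [1] recently added a first-order layer to this theory. They replace each DP by a tangent cone, its tangential DP (TDP), and compose these cones through the original diagram. The construction is useful to the extent that it returns the TDP of the whole system.

They prove this for one composition at a time, assuming semidifferentiability and, for series and feedback, convexity or calmness-type conditions. These hypotheses do not survive composition. They therefore leave open which conditions on individual DPs guarantee commutation for an entire system [1, Sec. I-B].

The obstacle is familiar in variational analysis: tangent cones need not commute with intersections or projections. Exact rules are known for convex sets, with a qualification for intersections [4, Thms. 6.42 and 6.43], and for finite unions of polyhedra. Benko [5] obtains an exact image rule under inner calmness conditions, but these concern the assembled system. Smooth reverse convex constraints need no qualification to be linearized [7], which addresses intersections but not the elimination of internal variables. Since Gauvin and Tolle [8], it has also been known that second-order terms can affect first-order sensitivity. In co-design, two blocks in series are enough for this.

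**Example 1.1.** On $[0,1]$, connect $f\le q^2$ to $q^2\le\lambda r$, where $\lambda\ge1$. The system is $f\le\lambda r$, with TDP $\{\delta f\le\lambda\,\delta r,\ \delta r\ge0\}$ at the origin. The only internal realization there is $q=0$. The local TDPs are $\{\delta f\le0,\ \delta q\ge0\}$ and $\{\delta r\ge0\}$. They do not depend on $\lambda$, so no rule that uses only these cones can recover the system's TDP.

The two blocks in this example curve in opposite directions. We show that, for tame blocks, this is the only way in which composed TDPs can miss a system-level variation.

### A. Problem setup

We identify a condition on individual DPs with the *library* of blocks that satisfy it. We assume that libraries contain the linear DPs (cf. [6]), which model sums, splits, gains and bounds. Blocks are closed, arise from bounded boxes as in [1], and are tame, that is, definable in an o-minimal structure. They have no parameters, so a quantity to be varied is modeled as a port. Remark 5.6 extends the positive results to parameters.

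We ask for which libraries sensitivity commutes with composition in all networks built by series, parallel, intersection, union and feedback.

### B. Main results

**C1.** Commutation holds in every network and at every operating point if and only if no block has a convex bend (Theorem 3.2(i)). No qualification is needed. Kinks, jumps, boundary points and multiple internal realizations are all allowed.

**C2.** Commutation holds wherever a linear error bound holds if and only if the library does not contain bends of both signs (Theorem 3.2(ii)). There are thus exactly two maximal libraries with this property. One of them strictly contains the class of finite unions of convex blocks (Example 7.2).

**C3.** Any convex bend and any concave bend, together with linear blocks, produce every closed semialgebraic upper cone with Pareto-minimal vertex as a system-level TDP, while the composed TDP stays trivial (Theorem 3.3).

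The main step is to prove that both curvature classes survive the elimination of internal variables, although they allow creases of either sign (Proposition 4.3).

Two ideas are borrowed. Miltzow and Schmiermann [9] simulate quadratic equations at small scale with one convexly and one concavely curved constraint, in order to prove $\exists\mathbb R$-hardness. We use this idea for C3. Obtaining a qualification from a one-parameter relaxation is due to Bolte, Hochart and Pauwels [10].

## II. Preliminaries

### A. Notation and conventions

We use the maximum norm $\|\cdot\|$ and the componentwise order. We write $\mathbf 1=(1,\dots,1)$, $K=\mathbb R^n_+$ and $g^+=\max\{g,0\}$. A set $A$ is *upper* if $A+K=A$. The tangent cone $T_A(a)$ consists of the limits of $(a_k-a)/t_k$ with $a_k\in A$ and $t_k\downarrow0$.

Functionality coordinates are negated, except in the examples. Every DP is then upper in its box, and the two ends of a wire carry values $q$ and $-q$.

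### B. Background on tame geometry

Fix an o-minimal expansion of the real field, such as the semialgebraic sets or the structure generated by the exponential function. We call its definable sets, functions and families *tame*. We use the following standard facts [13].

- **(O1)** A tame subset of $\mathbb R$ is a finite union of points and intervals. In a tame family, their number is bounded.
- **(O2)** A tame function on an open set is $C^2$ off a relatively closed tame subset of lower dimension. A bounded tame function of one variable has one-sided limits.
- **(O3)** A tame family of nonempty sets has a tame selection.
- **(O4)** For nonempty tame $A$, $\dim(\operatorname{cl}A\setminus A)<\dim A$. If $A\subseteq\mathbb R^{n-1}\times\mathbb R$ has dimension less than $n$, the points of $\mathbb R^{n-1}$ with infinite fiber form a set of dimension less than $n-1$.
- **(O5)** For tame $A\subseteq\mathbb R^2$ and small $t_1>0$, there are finitely many strictly ordered continuous tame functions on $(0,t_1)$ such that each of their graphs, and each band they delimit, lies in $A$ or misses $A$.

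### C. Background on tangential co-design

*What is a block?* Let $\mathbf d$ be a nonempty closed tame DP in a box $[\underline x,\overline x]$. Its *completion* is
$$D=\mathbf d+K=\{x\mid\min\{x,\overline x\}\in\mathbf d\}.$$
We call $D$ a *block* and $\partial D$ its *front*. The block is *linear* if $\mathbf d$ is a convex polytope. The TDP of $\mathbf d$ at $x$ is $T_D(x)$ [1, Lemma 3.4].

By the displayed formula, completion commutes with the composition operations. It also preserves internal realizations, because the lower bounds at the two ends of a wire confine it to its box. Conversely, $D$ is the completion of $D\cap[-M,M]^n$ for all large $M$, so any finitely many blocks come from DPs with matching boxes. We may therefore work with blocks alone.

*What is a network?* A *network* $G$ is an expression formed from blocks by parallel composition $\otimes$, intersection $\wedge$, union $\vee$ and feedback $\operatorname{Tr}$. Its feasible set $D_G$ is formed by the corresponding products, intersections and unions, and by
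$$D_{\operatorname{Tr}H}=\{z\mid\exists q:(z,q,-q)\in D_H\}.$$
Series composition is a parallel composition followed by feedback, for both DPs and TDPs. The points $z\in D_G$ are the *operating points*, and $T_G(z):=T_{D_G}(z)$ is the system-level TDP.

**Definition 2.1 (Composed TDP [1, Def. 4.3]).** For a block, $C_D(x)=T_D(x)$. For $\otimes$ and $\wedge$, take the product and the intersection of the composed TDPs. For $\vee$, take their union over the branches that contain the operating point. For feedback, set
$$C_{\operatorname{Tr}H}(z)=\operatorname{cl}\bigcup_{q:\,(z,q,-q)\in D_H}\{v\mid\exists w:(v,w,-w)\in C_H(z,q,-q)\}.$$
We say that $G$ *commutes* at $z$ if $C_G(z)=T_G(z)$. We write $C^\circ_G(z)\subseteq C_G(z)$ for the set obtained by omitting all closures.

*How infeasible is a design?* The *deficit* of a block is the standard scalarization [12]
$$\varphi_D(x)=\min\{t\mid x+t\mathbf 1\in D\}=\min_{a\in\mathbf d}\max_i\,(a_i-x_i).$$
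It is nonincreasing, vanishes exactly on $\partial D$, and satisfies $\varphi_D(x+t\mathbf 1)=\varphi_D(x)-t$.

Define $\Phi_G$ from the deficits of the blocks by taking the maximum for $\otimes$ and $\wedge$, the minimum for $\vee$, and
$$\Phi_{\operatorname{Tr}H}(z)=\min_q\Phi_H(z,q,-q).$$
By induction, $\Phi_G$ is tame and $1$-Lipschitz, and for some constant $c_G$,
$$D_G=\{\Phi_G\le0\},\qquad \Phi_G(z)\ge c_G-z_i\quad\text{for all }i.\tag{1}$$
In particular $\Phi_H(z,q,-q)\ge c_H+\|q\|$. Hence the minimum over $q$ is attained, and feasible wire values are bounded.

**Definition 2.2 (Tolerance and regularity).** For $\varepsilon\in\mathbb R$, the network $G^\varepsilon$ is obtained by replacing each block $D$ with $D-\varepsilon\mathbf 1$. Thus $\Phi_{G^\varepsilon}=\Phi_G-\varepsilon$. The network $G$ is *regular* at $z\in D_G$ if, for some $\kappa$ and all $z'$ near $z$,
$$\operatorname{dist}(z',D_G)\le\kappa\,\Phi_G^+(z').$$

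Regularity says that a design which misses the block specifications by $\varepsilon$ can be repaired by changing the external ports by $O(\varepsilon)$.

## III. Classification of block libraries

**Definition 3.1 (Bends).** Suppose that, near $a\in\partial D$, the block $D$ equals $\{h\le0\}$, where $h$ is $C^2$ and $\nabla h(a)\ne0$. Then $D$ has a *convex bend* at $a$ if $e^\top\nabla^2h(a)e>0$ for some $e\perp\nabla h(a)$. It has a *concave bend* at $a$ if this quantity is negative for some such $e$.

For $f>0$, the block $r\ge f^2$ has convex bends and $r\ge\sqrt f$ has concave bends. A saddle point is a bend of both kinds. A nonsmooth point of the front is never a bend.

**Theorem 3.2 (Curvature dichotomy).** *Let $\mathcal B$ be a set of tame, parameter-free blocks that contains all linear blocks.*

*(i) Every network over $\mathcal B$ commutes at every operating point if and only if no block of $\mathcal B$ has a convex bend.*

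*(ii) The following are equivalent.*

- *(a) No block of $\mathcal B$ has a convex bend, or no block of $\mathcal B$ has a concave bend.*
- *(b) $T_G(z)\subseteq C_G(z)$ for every network $G$ over $\mathcal B$ and every $z\in D_G$.*
- *(c) Every network over $\mathcal B$ commutes wherever it is regular.*
- *(d) For every network $G$ over $\mathcal B$ and all but finitely many $\varepsilon$, the network $G^\varepsilon$ commutes at every operating point.*

**Theorem 3.3 (Universality).** *Let $\mathcal B$ be as above, and suppose that (a) fails. Let $\Gamma\subseteq\mathbb R^n$, $n\ge1$, be a closed semialgebraic upper cone with $\Gamma\cap(-K)=\{0\}$. Then some network $G$ over $\mathcal B$, without unions, is regular at $0$ and satisfies*
$$T_G(0)=\Gamma,\qquad C_G(0)=K.$$
*For all small $|\varepsilon|$, the same two equalities hold for $G^\varepsilon$ at a suitable operating point.*

Tangential composition is not associative in general [1, Ex. 4.4]. However, $D_G$ and $\Phi_G$ do not depend on the order in which a diagram is composed. By Theorem 3.2, neither does $C_G$ when there are no convex bends, or at regular points when there are no concave bends.

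We prove sufficiency in Sections IV and V, and necessity and universality in Section VI.

## IV. Closure of the curvature classes under composition

A function on an interval is *piecewise convex* if removing finitely many points leaves intervals on which it is convex. Let $\mathcal P^+$ be the class of tame Lipschitz functions $\mathbb R^n\to\mathbb R$, for any $n$, that are piecewise convex on every line. Define $\mathcal P^-$ in the same way with "concave".

**Lemma 4.1 (Limits).** *Let a sequence from a tame family of piecewise convex functions on an interval converge pointwise to a finite function. Then the limit is piecewise convex. The same holds for concavity.*

*Proof.* By (O1) and (O2), each member of the family is $C^2$ off a set of uniformly bounded cardinality. On each remaining interval, its second derivative is continuous and is nonnegative off a finite set, so the member is convex there. Pass to a subsequence along which the exceptional points converge in $[-\infty,\infty]$. A compact interval that avoids their limits eventually contains no exceptional point, so the limit function is convex on it. ∎

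**Lemma 4.2 (Bends and deficits).** *If a block $D$ has no concave bend, then $\varphi_D\in\mathcal P^+$. If it has no convex bend, then $\varphi_D\in\mathcal P^-$. If it has a convex or concave bend at $a$, then for some $e$,*
$$\varphi_D(a+se)=\pm s^2+o(s^2),\tag{2}$$
*with sign $+$ or $-$, respectively.*

*Proof.* Write $\varphi=\varphi_D$, and suppose that $D$ has no concave bend. If $\varphi$ is $C^2$ near $x$, it is also $C^2$ near $x+\varphi(x)\mathbf 1\in\partial D$, with the same derivatives. We have $\nabla\varphi^\top\mathbf 1=-1$ and $\nabla^2\varphi\,\mathbf 1=0$. Taking $h=\varphi$ in Definition 3.1 shows that $\nabla^2\varphi(x)$ is positive semidefinite on $\nabla\varphi(x)^\perp$, and hence on $\mathbb R^n$.

By (O2) and (O4), every line is a limit of parallel lines that meet the non-$C^2$ set of $\varphi$ in finitely many points. On those lines $\varphi$ is piecewise convex, so Lemma 4.1 gives $\varphi\in\mathcal P^+$. The second claim is symmetric.

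Finally, let $h$ and $e$ define a bend at $a$. Upperness gives $\nabla h(a)\le0$, so $\gamma:=-\nabla h(a)^\top\mathbf 1>0$. Apply the implicit function theorem to $h(x+\varphi(x)\mathbf 1)=0$. It shows that $\varphi$ is $C^2$ near $a$, with
$$\nabla\varphi(a)^\top e=0,\qquad e^\top\nabla^2\varphi(a)e=\gamma^{-1}e^\top\nabla^2h(a)e.$$
Rescaling $e$ gives (2). ∎

**Proposition 4.3 (Closure).** *Each of $\mathcal P^+$ and $\mathcal P^-$ contains the affine functions and is closed under affine substitution, nonnegative linear combinations, and finite maxima and minima. If $g(x,q)$ belongs to one of the classes and*
$$V(x)=\min_q g(x,q)$$
*is attained for every $x$, then $V$ belongs to the same class.*

*Proof.* By (O1), any line splits into finitely many intervals on each of which a maximum or minimum of two tame functions equals one of them. The other operations in the first sentence are immediate.

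The function $V$ is tame and Lipschitz. Restricting to a line, we may assume $x\in\mathbb R$. Choose a tame minimizer $q(x)$. After removing finitely many points, we may work on an open interval $I$ where $q$ and $V$ are $C^2$. It remains to find the sign of $V''$ on $I$.

*Concave case.* Fix $x\in I$ and put $h(s)=g(x+s,q(x)+sq'(x))$. Since $g$ is Lipschitz,
$$V(x+s)\le h(s)\le V(x+s)+O(s^2).$$
Thus $h(0)=V(x)$ and $h'(0)=V'(x)$. The function $h$ is concave on some $[0,s_0]$ with $s_0>0$. There $V(x+s)\le V(x)+sV'(x)$, so $V''(x)\le0$.

*Convex case.* The curve of minimizers may run along a crease of $g$, so we first control $g$ beside it. For $x\in I$ and $r>0$, set
$$W(x,r)=\frac{g(x,q(x)+rq''(x))-V(x)}{r}.$$
This function is tame and continuous, and $0\le W(x,r)\le L\|q''(x)\|$, where $L$ is a Lipschitz constant of $g$.

The cluster values of $W$ at $(x,0)$ form a nested intersection of compact intervals, hence a nonempty compact interval. Each such value $p$ gives a point $(x,0,p)$ of $\operatorname{cl}(\operatorname{gph}W)\setminus\operatorname{gph}W$, a set of dimension at most one. By (O4), the interval is a single point for all but finitely many $x$. Fix such an $x$. Then
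$$W(x',r)\to p\ge0\quad\text{as }x'\to x,\ r\downarrow0.$$

For $\tau>0$, consider the line
$$\ell_\tau(s)=\Big(x+s\tau,\ q(x)+s\tau q'(x)+\tfrac12\tau^2q''(x)\Big).$$
Fix $|s|<1$, and put $x'=x+s\tau$ and $r=\frac12(1-s^2)\tau^2$. By Taylor's formula, the second component of $\ell_\tau(s)$ is $q(x')+rq''(x')+o(\tau^2)$. Therefore
$$g(\ell_\tau(s))=V(x')+rW(x',r)+o(\tau^2),$$
and, as $\tau\downarrow0$,
$$\frac{g(\ell_\tau(s))-V(x)-s\tau V'(x)}{\tau^2}\ \longrightarrow\ \frac{s^2}{2}V''(x)+\frac{1-s^2}{2}\,p .$$
The left side is a tame family of piecewise convex functions of $s$. By Lemma 4.1, the quadratic on the right is piecewise convex on $(-1,1)$. Hence $V''(x)\ge p\ge0$. By continuity, $V''\ge0$ on all of $I$. ∎

**Corollary 4.4.** *If no block of $G$ has a concave bend, then $\Phi_G\in\mathcal P^+$. If none has a convex bend, then $\Phi_G\in\mathcal P^-$.*

*Proof.* Apply Lemma 4.2 to the blocks and Proposition 4.3 to each operation. ∎

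## V. Commutation at the system level

### A. An upper bound for all networks

If $g$ is tame and Lipschitz, then
$$v\in T_{\{g\le0\}}(a)\quad\Longrightarrow\quad g^+(a+tv)=o(t)\ \text{ as }t\downarrow0.\tag{3}$$
Indeed, $g^+(a+tv)/t$ tends to zero along a sequence, and it has a limit by (O2). Define
$$N_G(z)=\{v\mid\Phi_G^+(z+tv)=o(t)\}.$$
This set is closed because $\Phi_G$ is Lipschitz.

**Lemma 5.1.** *Both $T_G(z)$ and $C_G(z)$ lie in $N_G(z)$. If $G$ is regular at $z$, then $N_G(z)=T_G(z)$.*

*Proof.* The claim for $T_G$ is (3). The claim for $C_G$ follows by induction, starting from (3) for blocks. The steps for $\otimes$, $\wedge$ and $\vee$ follow from the maximum and minimum formulas for $\Phi$. For feedback, use
$$\Phi_{\operatorname{Tr}H}(z+tv)\le\Phi_H(z+tv,\,q+tw,\,-q-tw)$$
and the closedness of $N_{\operatorname{Tr}H}(z)$. At a regular point, $v\in N_G(z)$ gives $\operatorname{dist}(z+tv,D_G)=o(t)$, so $v\in T_G(z)$. ∎

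**Lemma 5.2 (Regular tolerances).** *For all but finitely many $\varepsilon$, the network $G^\varepsilon$ is regular at every operating point.*

*Proof.* A tame Lipschitz function has finitely many Clarke critical values [11, Cor. 9]. Suppose that $\varepsilon$ is not a critical value of $\Phi_G$. Points with $\Phi_G<\varepsilon$ are interior to $D_{G^\varepsilon}$ and hence regular.

If $\Phi_G(z)=\varepsilon$, separate $0$ from the Clarke subdifferential at $z$. Upper semicontinuity and the mean value theorem give a unit vector $e$ and $c>0$ such that $\Phi_G(z'+te)\le\Phi_G(z')-ct$ for $z'$ near $z$ and small $t\ge0$. Taking $t=(\Phi_G(z')-\varepsilon)^+/c$ proves the error bound. ∎

### B. Networks without concave bends

**Proposition 5.3.** *If no block of $G$ has a concave bend, then $T_G(z)\subseteq C_G(z)$ for every $z\in D_G$.*

*Proof.* We use induction on $G$. The tangent cone of a product or intersection lies in the product or intersection of the tangent cones. The tangent cone of a union is the union of the tangent cones of the branches containing $z$. So only $G=\operatorname{Tr}H$ needs an argument.

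Let $v\in T_G(z)$ and $\eta>0$. For $p=(z',q)$, put
$$g(t,p)=\max\{\Phi_H(z',q,-q),\ \|z'-z-tv\|-\eta t\}.$$
Then $g\in\mathcal P^+$ by Proposition 4.3 and Corollary 4.4. The set $A_t=\{p\mid g(t,p)\le0\}$ is nonempty for arbitrarily small $t>0$, hence for all $t$ in some $(0,t_0)$ by (O1). These sets are uniformly bounded. A tame selection therefore converges, as $t\downarrow0$, to a point $p_0=(z,q_0)$ with $(z,q_0,-q_0)\in D_H$. Thus
$$\mu(t):=\operatorname{dist}(p_0,A_t)\to0.$$

The functions
$$\mu_M(t)=\min_p\big(\|p-p_0\|+Mg^+(t,p)\big),\qquad M>0,$$
form a tame family in $\mathcal P^+$. They satisfy $\mu_M\le\mu$. For fixed $t\in(0,t_0)$, the minimizers are therefore bounded, and their cluster points as $M\to\infty$ lie in $A_t$. Hence $\mu_M(t)\to\mu(t)$.

By Lemma 4.1, $\mu$ is convex on some $(0,t_1)$. Since $\mu(0+)=0$, the ratio $\mu(t)/t$ is nondecreasing there, so $\mu(t)=O(t)$.

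Choose $p_t\in A_t$ nearest to $p_0$, and let $(v',w)$ be a cluster point of $(p_t-p_0)/t$. Then $\|v'-v\|\le\eta$ and, by induction,
$$(v',w,-w)\in T_H(z,q_0,-q_0)\subseteq C_H(z,q_0,-q_0).$$
So $v'\in C_G(z)$. Since $\eta$ is arbitrary and $C_G(z)$ is closed, $v\in C_G(z)$. ∎

### C. Networks without convex bends

Call $v$ a *straight step* of $A$ at $a$ if $a+tv\in A$ for all small $t\ge0$. For $g\in\mathcal P^-$,
$$g^+(a+tv)=o(t)\quad\Longrightarrow\quad v\text{ is a straight step of }\{g\le0\}\text{ at }a.\tag{4}$$
Indeed, $g^+(a+tv)$ is nonnegative and concave on some $[0,t_0]$, with value and slope zero at $0$. So it vanishes there. By (3) and (4), every tangent direction of $\{g\le0\}$ is a straight step.

**Lemma 5.4 (Segments lift to segments).** *Let $A=\{(t,q)\in\mathbb R^2\mid g(t,q)\le0\}$ with $g\in\mathcal P^-$. Suppose that the fibers $A_t$ are nonempty and uniformly bounded for small $t>0$. Then there are $q_0$ and $w$ such that $(t,q_0+tw)\in A$ for all small $t\ge0$.*

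*Proof.* Let $[\alpha(t),\beta(t)]$ be the lowest connected component of $A_t$. By (O2) and (O5), on some $(0,t_1)$ both functions are $C^2$, and an open band directly above the graph of $\beta$ misses $A$.

Fix $t\in(0,t_1)$. The vector $(1,\alpha'(t))$ is tangent to $A$ at $(t,\alpha(t))$, so it is a straight step. Hence $\alpha(t+s)\le\alpha(t)+s\alpha'(t)$ for small $s>0$. Likewise, the straight step $(1,\beta'(t))$ from $(t,\beta(t))$ cannot enter the empty band, so $\beta(t+s)\ge\beta(t)+s\beta'(t)$. It follows that $\alpha''\le0\le\beta''$ on $(0,t_1)$.

If $\alpha(0+)<\beta(0+)$, take $q_0$ strictly between them and $w=0$. Otherwise, let $q_0$ be the common limit. Then
$$\frac{\alpha(t)-q_0}{t}\le\frac{\beta(t)-q_0}{t}.$$
As $t$ decreases to $0$, the left side is nondecreasing and the right side is nonincreasing. So the left side has a finite limit $w$. The vector $(1,w)$ is tangent to $A$ at $(0,q_0)$ and is therefore a straight step. ∎

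**Proposition 5.5.** *If no block of $G$ has a convex bend, then for every $z\in D_G$,*
$$T_G(z)=C_G(z)=C_G^\circ(z)=S_G(z),$$
*where $S_G(z)$ is the set of straight steps of $D_G$ at $z$.*

*Proof.* By Lemma 5.1, Corollary 4.4 and (4), both $T_G(z)$ and $C_G(z)$ lie in $S_G(z)$. Clearly $S_G(z)\subseteq T_G(z)$. It remains to prove $S_G(z)\subseteq C_G^\circ(z)$.

Closing wires one at a time changes neither side of this inclusion. We may therefore assume that every feedback operation closes a single scalar wire, and use induction. The claim is immediate for blocks, products and intersections. For a union, (O1) and closedness place an initial part of the segment in one branch.

For $G=\operatorname{Tr}H$ and $v\in S_G(z)$, apply Lemma 5.4 to $g(t,q)=\Phi_H(z+tv,q,-q)$. It gives
$$(v,w,-w)\in S_H(z,q_0,-q_0)\subseteq C^\circ_H(z,q_0,-q_0),$$
so $v\in C_G^\circ(z)$. ∎

In this class, every variation predicted by the local models is thus exactly feasible for a sufficiently small finite step.

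**Remark 5.6 (Parameters).** Suppose that the blocks also have unordered parameter coordinates, as in [1]. Suppose that each is written as $\{\varphi\le0\}$, with $\varphi$ tame and Lipschitz and $\varphi\ge c-x_i$ for every port coordinate $x_i$. Build $\Phi_G$, and define regularity, from these functions. The proofs in this section use no monotonicity, so Lemma 5.1 remains valid. The conclusion of Proposition 5.3 holds if all $\varphi$ lie in $\mathcal P^+$, jointly in ports and parameters. That of Proposition 5.5 holds if they all lie in $\mathcal P^-$. We do not claim that a curvature condition in the parameter directions is necessary.

## VI. Necessity and universality

### A. Test networks

One linear block can probe several other blocks along prescribed directions. Take blocks $D_1,\dots,D_N$, with repetitions allowed, points $a_k\in\partial D_k$, and linear maps $E_k$ on $\mathbb R^m$. Put
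$$u_k(s)=\varphi_{D_k}(a_k+E_ks).$$
Let $\Pi$ be a convex polyhedron of triples $(s,y,z)$ that is upper in $z$. Let $\Lambda$ be the set of $(\xi_1,\dots,\xi_N,z)$ that have a *witness* $(s,y)$, meaning that
$$(s,y,z)\in\Pi,\qquad-\xi_k\le a_k+E_ks+y_k\mathbf 1\quad\text{for all }k.$$
Then $\Lambda$ is an upper convex polyhedron. Give the ports $\xi_k$ the types opposite to those of $D_k$, and close all these wires at once:
$$G=\operatorname{Tr}(D_1\otimes\dots\otimes D_N\otimes\Lambda).$$

A realization over $z$ is a point $x\in\prod_kD_k$ with $(-x,z)\in\Lambda$. There is an $x_k\in D_k$ below $a_k+E_ks+y_k\mathbf 1$ exactly when $y_k\ge u_k(s)$. Hence
$$D_G=\{z\mid\exists(s,y):(s,y,z)\in\Pi,\ y_k\ge u_k(s)\text{ for all }k\}.\tag{5}$$

To make $\Lambda$ a linear block, replace it by the completion of its intersection with a large cube. This set lies in $\Lambda$ and agrees with $\Lambda$ on the cube. In both applications below, the witnesses of realizations over $\|z\|\le2$ are bounded, and so are the realizations. A large enough cube contains all these points $(-x,z)$ in its interior, with room to spare. The replacement then changes neither the realizations nor the local tangent cones of $G^\varepsilon$ for $\|z\|\le1$ and small $|\varepsilon|$. We therefore compute with $\Lambda$ itself.

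**Proposition 6.1.** *If $D$ has a convex bend, then some network consisting of $D$ and one linear block fails to commute at an operating point.*

*Proof.* Take $a$ and $e$ from (2), and set $E_1s=se$. Choose $\rho>0$ with $u_1(s)>0$ for $0<|s|\le\rho$. Let $\Pi=\{|s|\le\rho,\ y=0,\ z\ge s\}$. By (5), $D_G=[0,\infty)$, so $-1\notin T_G(0)$.

At the realization $x=a$, (2) gives $-e\in T_D(a)$. Also $(-a+te,-t)\in\Lambda$ for small $t\ge0$, with witness $(-t,0)$. Thus $-1\in C_G(0)$. ∎

### B. Proof of Theorem 3.3

Lemma A.1 provides quadratic forms $F_{ij}$ on some $\mathbb R^m$ and $c>0$ such that the map $F$ with components $F_i=\max_jF_{ij}$ satisfies
$$F(\mathbb R^m)=\Gamma,\qquad\max_iF_i(s)\ge c\|s\|^2.\tag{6}$$

*The network.* Diagonalize each form as $F_{ij}(s)=\sum_{l=1}^m\pm\lambda_{ijl}(s)^2$, with linear forms $\lambda_{ijl}$ that may be zero. For each index $k=(i,j,l)$, choose $D_k\in\mathcal B$ with a bend of the corresponding sign. Take $a_k$ and $e_k$ from (2), and set $E_ks=\lambda_k(s)e_k$. Then
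$$\tilde F_i(s):=\max_j\sum_lu_{ijl}(s)=F_i(s)+o(\|s\|^2).$$
Choose $\rho>0$ such that $\max_i\tilde F_i(s)\ge\frac c2\|s\|^2$ for $\|s\|\le\rho$. Let
$$\Pi=\Big\{\|s\|\le\rho,\ \ z_i\ge\sum_ly_{ijl}\ \text{ for all }i,j\Big\}.$$
By (5), $z\in D_G$ if and only if $z\ge\tilde F(s)$ for some $\|s\|\le\rho$.

*The system-level TDP.* For such $z$ and $s$ we have $\|s\|^2\le2\|z\|/c$. Since $F(s)\in\Gamma$ and $\Gamma$ is upper, $\operatorname{dist}(z,\Gamma)=o(\|z\|)$. Hence $T_G(0)\subseteq\Gamma$. Conversely, for any $s$, the points $\tilde F(\sqrt t\,s)=tF(s)+o(t)$ lie in $D_G$ for small $t$. So $T_G(0)=\Gamma$.

*The composed TDP.* Let $x$ be a realization over $0$. Any witness of $(-x,0)$ satisfies $y_k\ge u_k(s)$ and $\sum_ly_{ijl}\le0$. This forces $\tilde F(s)\le0$, hence $s=0$, and then $y=0$.

Suppose that $w_k\in T_{D_k}(x_k)$ for all $k$ and that $(-w,v)\in T_\Lambda(-x,0)$. Since $\Lambda$ is polyhedral, $(-x-t_0w,t_0v)$ lies in $\Lambda$ for some $t_0>0$. Write one of its witnesses as $t_0(s,y)$. By convexity, $t(s,y)$ is a witness of $(-x-tw,tv)$ for $0\le t\le t_0$. Monotonicity of the deficit and (3) give
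$$u_k(ts)-ty_k\le\varphi_{D_k}(x_k+tw_k)\le o(t).$$
As $u_k(ts)=O(t^2)$, we obtain $y\ge0$, and so $v_i\ge\sum_ly_{ijl}\ge0$. Thus $C_G(0)\subseteq K$. Taking $w=0$ gives the reverse inclusion.

*Tolerance and regularity.* Replacing $y$ by $y+\gamma\mathbf 1$ shows that $\Lambda$ is invariant under
$$(\xi,z)\mapsto(\xi-\gamma\mathbf 1,\ z+m\gamma\mathbf 1),\qquad\gamma\in\mathbb R.$$
Take $\gamma=2\varepsilon$. Then $x$ is a realization of $G^\varepsilon$ over $z$ exactly when $x+\varepsilon\mathbf 1$ is a realization of $G$ over $z+(2m+1)\varepsilon\mathbf 1$, and the local tangent cones agree. Both equalities therefore hold for $G^\varepsilon$ at $-(2m+1)\varepsilon\mathbf 1$.

Finally, if $z$ is near $0$ and $\varepsilon=\Phi_G(z)>0$, the same correspondence gives $z+(2m+1)\varepsilon\mathbf 1\in D_G$. So $G$ is regular at $0$. ∎

### C. Proof of Theorem 3.2

Part (i) follows from Propositions 5.5 and 6.1.

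For part (ii), assume (a). Propositions 5.3 and 5.5 give (b), and Lemma 5.1 then gives (c). Translation preserves bends, so the same argument applies to $G^\varepsilon$, and Lemma 5.2 gives (d).

If (a) fails, apply Theorem 3.3 with $\Gamma=\{z\in\mathbb R^2\mid z_1+z_2\ge0\}$. The resulting network violates (b), (c) and (d). ∎

## VII. Examples

**Example 7.1 (Economies of scale).** Cost laws $r\ge f^\alpha$ with rational $0<\alpha<1$ have no convex bends. Neither do fixed charges, bounded staircases such as $r\ge\lceil f\rceil$, or linear balances. Every network of such blocks commutes at every operating point, whatever its loops and discrete choices. This includes points where a unit is switched off and its marginal cost is infinite.

**Example 7.2 (Beyond unions of convex blocks).** On $[1,2]\times[1,4]$, let
$$\psi(f)=\begin{cases}f_1^3,&f_2\ge f_1^2,\\ 3f_1f_2-2f_1^3+2(f_1^2-f_2)^{3/2},&f_2<f_1^2.\end{cases}$$
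In the second region, $\nabla\psi=(-3\tau^2,3\tau)$ with $\tau=f_1-\sqrt{f_1^2-f_2}\in[0,2]$. The Hessian there has rank one and $\partial_2^2\psi>0$, so it is positive semidefinite. Hence $r\ge\psi(f)+12f_1$, with a large resource interval, defines a block with no concave bend.

This DP is not a finite union of convex sets. Suppose that it were, and take the pieces to be closed. For $\tau\in(1,2)$, approach the graph point $P_\tau$ over $(\tau,\tau^2)$ by graph points from the second region. One piece contains a subsequence of these points and lies above the tangent planes at them. That piece contains $P_\tau$ and lies above the limiting plane
$$r=\tau^3-3\tau^2f_1+3\tau f_2+12f_1.$$
For $\sigma<\tau$, the point $P_\sigma$ lies below this plane by $(\tau-\sigma)^3$. Distinct values of $\tau$ therefore need distinct pieces, a contradiction.

**Example 7.3 (Drone).** Restrict the ports of the nonconvex drone model in [1, Sec. VII-C] to compact intervals of positive numbers, and take logarithms. This rescales variations equally at both ends of each wire, so it does not affect commutation.

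For a fixed actuator technology and replacement count, every constraint bounds a posynomial by a monomial, and is convex in the new coordinates [17]. The model thus becomes a network of tame convex blocks with unions. Hence $T_G\subseteq C_G$ at every operating point, including changes of technology. For all but finitely many tolerances, measured in logarithmic units, equality holds everywhere.

**Example 7.4 (Tameness is needed).** In Example 1.1, replace $q^2$ in both blocks by its piecewise linear interpolant at $0$ and the points $1/k$. The blocks now have no bends, but all the cones at the origin are unchanged, so commutation fails.

## VIII. Conclusion

For libraries of tame, parameter-free blocks containing the linear ones, system-level commutation is decided by the sign of curvature at smooth points of the individual fronts. Without convex bends, composed sensitivity is always exact. Without concave bends, it is an outer estimate that is exact at regular points. With both, it can be trivial while the true TDP is any closed semialgebraic upper cone with Pareto-minimal vertex.

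Two questions remain. One is to classify blocks with unordered parameters, for which Remark 5.6 gives only sufficient conditions. The other is to classify libraries that omit some linear blocks, where the test networks of Section VI may be unavailable.

## Appendix A. Quadratic representation of upper cones

We use two published results.

- A closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_k\ge0\}$ with polynomial $p_i$ [14, Thm. 2.7.2].
- For every nonempty real algebraic set $X$, there are a nonsingular real algebraic set $X'$ and a proper regular map $X'\to X$ whose image contains all of $X$ outside an algebraic subset of lower dimension (resolution of singularities [15]; see also [16]).

**Lemma A.1.** *Every cone $\Gamma$ as in Theorem 3.3 has a representation (6) by finitely many quadratic forms.*

*Proof.* Call a polynomial map $R$ *clean* if its zero set $Z$ is a smooth submanifold, with components of possibly different dimensions, and $\ker\nabla R(x)$ is the tangent space of $Z$ at every $x\in Z$. The implicit function theorem then gives $\operatorname{dist}(x,Z)=O(\|R(x)\|)$ near each point of $Z$.

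*Step 1: a clean description.* The set $P=\Gamma\cap\{\|z\|=1\}$ is a finite union of compact sets $\{p_1\ge0,\dots,p_k\ge0\}$. Each of them is the projection of a compact algebraic set $\{(z,y)\mid p_i(z)=y_i^2\text{ for all }i\}$. By resolution and induction on dimension, $P$ is the union of the images of finitely many compact nonsingular algebraic sets under regular maps.

The graphs of these maps are again compact nonsingular algebraic sets. Embed them in a common space, with the values of the maps as the first $n$ coordinates. Use one more coordinate to place them in distinct parallel hyperplanes. Their union $Z$ is compact and projects onto $P$. By nonsingularity, generators of its ideal form a clean map.

*Step 2: quadratic equations.* Introduce a coordinate for each monomial up to the degree of these generators, each defined by an equation $x_\alpha=x_\beta x_i$. Rewrite the generators as affine functions of these coordinates. Then add a coordinate $x_*$ and the equation $\sum x_\alpha^2+x_*^2=M$. Here the sum runs over all previous coordinates, and $M$ exceeds its maximum on the zero set. Both operations preserve cleanness, compactness and the projection $P$. We keep the name $Z$ for the new zero set.

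Homogenize every equation to degree two with a variable $s_0$. This gives a vector $R(s)$ of quadratic forms in $s=(s_0,x)\in\mathbb R^m$. The last equation forces $s=0$ at any zero with $s_0=0$. So the zero set of $R$ is
$$\hat Z=\{s_0(1,x)\mid s_0\in\mathbb R,\ x\in Z\},$$
and $R$ is clean away from the origin. The quadratic map $Q(s)=s_0(x_1,\dots,x_n)$ sends $\hat Z$ onto $\mathbb R_+P=\Gamma$, and it vanishes on $\hat Z$ only at $0$.

*Step 3: an exact penalty.* By cleanness and compactness, $\operatorname{dist}(s,\hat Z)\le L_0\|R(s)\|$ on the unit sphere, for some $L_0$. Since $Q$ is Lipschitz on bounded sets, there is $L$ with
$$\operatorname{dist}(Q(s),\Gamma)\le L\|R(s)\|$$
on the sphere. By homogeneity, this holds for every $s$. Set
$$F(s)=Q(s)+(L+1)\|R(s)\|\,\mathbf 1 .$$
Then $F_i$ is the maximum of the quadratic forms $Q_i\pm(L+1)R_j$. Since $\Gamma$ is upper, $F(s)-\|R(s)\|\mathbf 1\in\Gamma$, and hence $F(s)\in\Gamma$. As $F(\hat Z)=\Gamma$, we get $F(\mathbb R^m)=\Gamma$.

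If $F(s)\le0$, then $F(s)-\|R(s)\|\mathbf 1$ lies in $\Gamma\cap(-K)=\{0\}$. This forces $R(s)=0$ and $Q(s)=0$, so $s=0$. Thus $\max_iF_i$ is positive on the unit sphere. Compactness and homogeneity give the second part of (6). ∎
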